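# Where the Cut-off Stops: Limit Laws for a Plug-in Bandwidth when the Characteristic Function Decays Like a Power

Claude

*Autonomous unpublished manuscript*

## Summary

The bandwidth of Atuncar, Bessegato & Duczmal (2003) for the kernel estimator of a distribution function uses Chiu's cut-off Λ, the first frequency at which the squared modulus of the empirical characteristic function falls to $c/n$. We ask where this happens. Suppose that the characteristic function has no zeros, that $|\varphi(\lambda)|^2\sim M\lambda^{-K}$, and that some moment of positive order is finite. Then $\Lambda\sim(KMn/\log n)^{1/K}$ almost surely for every $c>1$, so the rule stops earlier than intended. With a finite variance and a regularity condition on the modulus and phase of $\varphi$, we prove three further results. The cut-off has a Gumbel limit law, which the bandwidth inherits when $K<6$. For $K>3$, the relative error of the bandwidth is $O_P(n^{-1/2})$ if and only if $K>6$. For $K\le2$, which includes exponential data, the smoothed estimator eventually has a larger mean integrated squared error than the empirical distribution function.

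## 1. Introduction

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$ with distribution function $F$ and characteristic function $\varphi$. Let $W$ be a distribution function with a symmetric density, finite variance $k_2$ and characteristic function $\psi$, and put $k_1=\int W(1-W)$. The kernel estimator of $F$ and its integrated squared error are

$$\hat F_h(x)=\frac1n\sum_{j=1}^nW\Big(\frac{x-X_j}h\Big),\qquad ISE(h)=\int\{\hat F_h(x)-F(x)\}^2dx .$$

The value $h=0$ stands for the empirical distribution function.

Atuncar, Bessegato & Duczmal (2003), following Chiu (1991), choose $h$ from the empirical characteristic function $\hat\varphi(\lambda)=n^{-1}\sum_je^{i\lambda X_j}$. They discard all frequencies beyond the first one at which $|\hat\varphi|^2\le c/n$, on the ground that noise dominates from there on.

We ask how much signal is really left at that frequency. When $\varphi$ decays like a power, the answer is that $|\varphi|^2$ still exceeds the noise level $1/n$ by a factor of order $\log n$. The rule inspects polynomially many nearly independent frequencies, and it stops as soon as one large fluctuation cancels the signal. Thus the cut-off is an extreme value statistic, and for rough densities this governs the behaviour of the bandwidth.

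Section 2 describes the selector and earlier work. Section 3 states the limit laws, and Section 4 compares them with published simulations. Section 5 applies them to the error of $\hat F_h$. The proofs are in the Appendix.

## 2. Bandwidth Selection

When $F$ has a density $f$ with a square integrable derivative, the leading terms of $E\,ISE(h)$ are minimized by

$$h_{opt}=\Big(\frac{k_1}{k_2^2Hn}\Big)^{1/3},\qquad H=\int (f')^2=\frac1\pi\int_0^\infty\lambda^2|\varphi(\lambda)|^2d\lambda ; \tag{1}$$

see Jones (1990). Fix $c>1$ and let $n>c$. For an integer $m\ge1$ define

$$\Lambda=\min\{\lambda\ge0:|\hat\varphi(\lambda)|^2\le c/n\},$$

$$\hat H_m=\frac1\pi\int_0^\Lambda\lambda^{2m}\Big[|\hat\varphi(\lambda)|^2-\frac1n\Big]d\lambda,\qquad H_m(T)=\frac1\pi\int_0^T\lambda^{2m}|\varphi(\lambda)|^2d\lambda .$$

For distinct observations $\Lambda$ is finite, because the average of $n|\hat\varphi|^2$ over $[0,T]$ tends to 1. The selector $\hat h$ is (1) with $\hat H_1$ in place of $H$. It is defined even when $H=\infty$. The case $m=2$ is the functional needed in density estimation.

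If $\varphi$ has no zeros and $|\varphi|^2$ lies between multiples of $\lambda^{-K_2}$ and $\lambda^{-K_1}$, Lemmas 2 and 3 of Chiu (1991) give, under regularity conditions, $n^{1/K_2-\delta}\le\Lambda\le n^{1/K_1+\delta}$ with probability tending to one for each $\delta>0$. Chiu also obtains the relative rate $n^{-1/2}$ for density bandwidths when $f$ is smooth enough. Atuncar et al (2003) use these lemmas in their treatment of strong consistency, under the assumption $K_1>6$.

Later rules put a logarithm into the threshold, so that the noise can be bounded uniformly. See Politis (2003), Berg & Politis (2009) and Duval & Kappus (2017, 2019). Our results show that, for a first-passage rule, removing the logarithm from the threshold does not remove it from the cut-off.

The closest probabilistic work we know concerns the first zero of the real part of $\hat\varphi$ (Welsh, 1986; Hüsler, 1989; Heathcote & Hüsler, 1990; Bräker & Hüsler, 1991). The idea of relating such a first passage to the extremes of a Gaussian process comes from that literature. Here a planar process must enter a disc, and its rotation affects the entrance rate. We know of no earlier limit law for $\Lambda$.

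## 3. Limit Laws of Λ and $\hat H$

We use the following conditions.

**3.1** *The function $\varphi$ has no real zeros, and $M_2\lambda^{-K_2}\le|\varphi(\lambda)|^2\le M_1\lambda^{-K_1}$ for all large $\lambda$, with $M_i,K_i>0$.*

**3.2** *$E|X|^\gamma<\infty$ for some $\gamma>0$.*

**3.3** *The function $\varphi$ has no real zeros, $\sigma^2=\operatorname{Var}X<\infty$, and for some $K>0$, real $x_0$ and complex $a\ne0$,*

$$\varphi(\lambda)=a\,e^{i\lambda x_0}\lambda^{-K/2}\{1+o(1/\log\lambda)\},\qquad\lambda\to\infty .$$

Condition 3.1 is Chiu's. Condition 3.3 implies the other two and describes a distribution with one dominant singularity, at $x_0$. It holds for the gamma distribution of any shape $\alpha$, with $K=2\alpha$, and for the Laplace distribution, with $K=4$. Under it we write $M=|a|^2$ and $\mu=EX-x_0$.

**Proposition 3.1 (Location of Λ).** *Under conditions 3.1 and 3.2, almost surely*

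$$\liminf_{n\to\infty}\frac{\Lambda}{(K_2M_2n/\log n)^{1/K_2}}\ge1,\qquad\limsup_{n\to\infty}\frac{\Lambda}{(K_1M_1n/\log n)^{1/K_1}}\le1 .$$

*In particular, if also $|\varphi(\lambda)|^2\sim M\lambda^{-K}$ and $T_n=(KMn/\log n)^{1/K}$, then almost surely*

$$\frac{\Lambda}{T_n}\to1,\qquad\frac{n|\varphi(\Lambda)|^2}{\log n}\to\frac1K .$$

The constant $c$ appears only at the next order. Define

$$N_n=\frac{T_n}{2\pi\log n}\Big\{\mu^2+\sigma^2\sqrt{\frac{cK}{\log n}}\Big\}^{1/2},\qquad b_n=\Big\{\frac{Mn}{(\sqrt c+\sqrt{\log N_n})^2}\Big\}^{1/K},$$

so that $b_n\sim T_n$. Let $G$ have the Gumbel distribution function $\exp(-e^{-x})$.

**Proposition 3.2 (Limit law of Λ).** *Under condition 3.3,*

$$(\log n)(1-\Lambda/b_n)\xrightarrow{d}G .$$

**Proposition 3.3 (Limit law of $\hat H_m$).** *Assume condition 3.3 and put $q=2m+1$.*

*(i) If $K<2q$, then $\pi KnT_n^{-q}\{H_m(b_n)-\hat H_m\}\xrightarrow{d}G$.*

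*(ii) If $K\ge2q$, then $\sqrt n\{\hat H_m-H_m(b_n)\}\xrightarrow{d}N(0,4\operatorname{Var}f^{(2m)}(X))$, where the derivative is taken in $L^2$.*

Let $h_n^*$ be (1) with $H_1(b_n)$ in place of $H$.

**Corollary 3.4 (Limit law of $\hat h$).** *Assume condition 3.3.*

*(i) If $K<6$, then $3\pi KnT_n^{-3}H_1(b_n)\,(\hat h/h_n^*-1)\xrightarrow{d}G$.*

*(ii) If $K\ge6$, then $\sqrt n(\hat h/h_n^*-1)\xrightarrow{d}N\big(0,4\operatorname{Var}f''(X)/(9H^2)\big)$. For $K>6$, $h_n^*$ may be replaced by $h_{opt}$.*

*(iii) If $3<K\le6$, then*

$$\frac{\hat h}{h_{opt}}-1=\frac{M+o_P(1)}{3\pi(K-3)H}\Big(\frac{\log n}{KMn}\Big)^{1-3/K}.$$

*(iv) If $K<3$, then $\hat h/\bar h_n\to1$ in probability, where*

$$\bar h_n=\frac1{T_n}\Big\{\frac{\pi K(3-K)k_1}{k_2^2\log n}\Big\}^{1/3}.$$

So, within condition 3.3, the exponent 6 assumed by Atuncar et al for consistency is the exact boundary for the rate $n^{-1/2}$. At $K=6$ that rate is missed by a factor $\sqrt{\log n}$.

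## 4. Comparison with Computational Results

For the $gamma(2,1)$ distribution, $K=4$, $M=1$ and $H=1/4$. Proposition 3.3 gives

$$\hat H_1=\frac14-\frac{1+o_P(1)}\pi\Big(\frac{\log n}{4n}\Big)^{1/4}. \tag{2}$$

Atuncar et al (2003, Table 2) observed a slowly vanishing bias in this case. Table 1 sets their simulated means beside (2).

*Table 1: Estimates of $H=0.25$ for the gamma distribution*

| $n$ | 25 | 50 | 100 | 200 | 500 |
|---|---|---|---|---|---|
| Reported mean of $\hat H_1$ | 0.1202 | 0.1277 | 0.1432 | 0.1570 | 0.1731 |
| Leading terms of (2) | 0.1152 | 0.1310 | 0.1457 | 0.1592 | 0.1748 |

The agreement supports the power $n^{-1/4}$, but these samples are too small to test the logarithm. Nor does the Gumbel term yet account for the spread. At $n=500$ it gives a standard deviation of 0.016, against the reported 0.041.

## 5. Application

One reason to smooth the empirical distribution function is the second order reduction of its error. By Corollary 3.4(iv), when $K<3$ the selected bandwidth exceeds the order $n^{-1/K}$ by the factor $(\log n)^{1/K-1/3}$. For $K\le2$ we show that this turns the reduction into an increase. Put

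$$\beta=\frac M\pi\int_0^\infty t^{-2-K}\{1-\psi(t)\}^2dt .$$

**Proposition 5.1.** *Assume condition 3.3 with $K\le2$. For every $c>1$ and every kernel as in Section 1,*

$$\frac{ISE(\hat h)-ISE(0)}{\beta\bar h_n^{K+1}}\xrightarrow{P}1,\qquad\liminf_{n\to\infty}\frac{E\,ISE(\hat h)-E\,ISE(0)}{\beta\bar h_n^{K+1}}\ge1 .$$

*By contrast, for fixed $t>0$,*

$$n^{1+1/K}\{E\,ISE(tn^{-1/K})-E\,ISE(0)\}\to\beta t^{K+1}-k_1t, \tag{3}$$

*which is negative for small $t$.*

Relation (3) is a routine consequence of the Fourier formulas of Abdous (1993) and Chacón, Monfort & Tenreiro (2014), and is included for comparison. We do not settle the sign of the difference in risks when $2<K\le3$.

For standard exponential data and the Gaussian kernel, $K=2$, $M=1$, $k_1=\pi^{-1/2}$ and $\beta=(2-\sqrt2)/(3\sqrt\pi)$. Therefore

$$ISE(\hat h)-ISE(0)=\Big\{\frac{\sqrt2-1}3+o_P(1)\Big\}\frac{\sqrt{\log n}}{n^{3/2}} .$$

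The loss is caused by the early stop. If $H$ in (1) were replaced by $H_1(\lambda_n)$, where $|\varphi(\lambda_n)|^2=c/n$, the bandwidth would be asymptotic to $tn^{-1/2}$ with $t=(\pi c)^{1/6}$. This gives a gain in (3) for all $c\le42$. For $c=3$ it gives $t=1.45$, close to the best value 1.31.

The first-passage rule in effect replaces $c$ by $(\sqrt c+\sqrt{\log N_n})^2$. This grows very slowly, so we do not claim that the change of sign is visible at practical sample sizes.

## Appendix

Write $r=\sqrt c$, $\ell=\log n$, $S_n=\sqrt n\hat\varphi$ and $D_n=\sqrt n(\hat\varphi-\varphi)$. The positive constants $C$ and $\eta$ do not depend on $n$ and may change from line to line.

Under condition 3.2, the event $\Omega_n=\{\max_{j\le n}|X_j|\le n^{3/\gamma}\}$ has probability $1-O(n^{-2})$. Put $\tau=n^{-\lceil1+3/\gamma\rceil}$. On $\Omega_n$, the function $S_n$ varies by at most $n^{-1/2}$ over any interval of length $\tau$.

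We shall use

$$ED_n(s)\overline{D_n(t)}=\varphi(s-t)-\varphi(s)\overline{\varphi(t)},\qquad ED_n(s)D_n(t)=\varphi(s+t)-\varphi(s)\varphi(t). \tag{4}$$

For integrable $\omega$ the first identity gives

$$E\Big|\int\omega D_n\Big|^2\le\iint|\omega(s)\omega(t)\varphi(s-t)|\,ds\,dt. \tag{5}$$

Let $Z$ be the centred stationary complex Gaussian process with $EZ(s)\overline{Z(t)}=\varphi(s-t)$ and $EZ(s)Z(t)=0$. Its law is invariant under rotations of the plane.

### Gaussian comparison

The first lemma uses the smoothing method of Chatterjee (2005) and Chernozhukov, Chetverikov & Kato (2013).

**Lemma A.1.** *Assume condition 3.1 and put $g=\lceil\ell^{1+14/K_1}\rceil$. Consider finite sets $J\subset[g,\infty)$ at mutual distances at least $g$, with $d$ points in all, $2\le d\le n^C$. Put*

$$\Pi(t)=\prod_JP\Big(\min_{\lambda\in J}|\sqrt n\varphi(\lambda)+Z(\lambda)|>t\Big).$$

*Then, uniformly in $t$,*

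$$\Pi(t+1/\ell)-O(\ell^{-4})\le P\Big(\min_{\lambda\in\cup J}|S_n(\lambda)|>t\Big)\le\Pi(t-1/\ell)+O(\ell^{-4}).$$

*Proof.* Call the points $\lambda_j$, and put $y_j=\sqrt n\varphi(\lambda_j)$, $\delta=1/(3\ell)$ and $\kappa=(\log d)/\delta$. On $\mathbb C^d=\mathbb R^{2d}$ define

$$\Phi(z)=-\kappa^{-1}\log\sum_j\exp\big\{-\kappa(|y_j+z_j|^2+\delta^2)^{1/2}\big\}.$$

Then $|\Phi(z)-\min_j|y_j+z_j||\le\delta$. Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,t+\delta]$ and to 0 on $[t+2\delta,\infty)$, with $\chi^{(k)}=O(\delta^{-k})$. The function $\chi\circ\Phi$ lies between the indicators of $\{\min_j|y_j+z_j|\le t\}$ and $\{\min_j|y_j+z_j|\le t+1/\ell\}$.

For $1\le k\le3$, the absolute values of the $k$th order partial derivatives of $x\mapsto-\kappa^{-1}\log\sum e^{-\kappa x_j}$ sum to $O(\kappa^{k-1})$. The $k$th order derivatives of each smoothed modulus are $O(\delta^{1-k})$. By the chain rule, the corresponding sum for $\chi\circ\Phi$ is $O(\delta^{-k}(\log d)^{k-1})=O(\ell^{2k-1})$.

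Replace the $n$ summands of $(D_n(\lambda_j))_j$, one at a time, by Gaussian vectors with the same covariance. Before normalization, the maximum norm of either kind of summand has third moment $O(\ell^{3/2})$. Taylor's formula shows that $E\chi\circ\Phi$ changes in total by $O(n^{-1/2}\ell^{13/2})$.

Next replace the resulting Gaussian vector by independent copies of $Z$ on the sets $J$. By (4), each real covariance changes by $O(g^{-K_1/2})=O(\ell^{-7})$. Gaussian interpolation bounds the change in expectation by this quantity times the bound $O(\ell^3)$ for the second derivatives. Both comparisons work in either direction, which proves the lemma. ∎

### Entrance into a distant disc

Define

$$\rho(u)=\frac1{2\pi}\Big(\mu^2+\frac{\sigma^2r}u\Big)^{1/2}e^{-(u-r)^2}.$$

This is the large signal form of an envelope crossing rate of the kind computed by Rice (1948). We need to show that the entrances do not cluster.

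**Lemma A.2.** *Assume condition 3.3 with $x_0=0$. Along any sequence with $u\to\infty$, $r'=r+o(1/u)$, $\tau u^2\to0$, $u\le L\le u^C$ and $L/\tau$ an integer,*

$$P\Big(\min_{0\le j\le L/\tau}|u+Z(j\tau)|\le r'\Big)\sim L\rho(u).$$

*Proof.* Put $Y=u+Z$, $E_k=\{|Y(j\tau)|>r',\,1\le j\le k\}$ and $p_k=P(|Y(0)|\le r',E_k)$. Decomposing by the last visit to the disc, the required probability is $\sum_{k=0}^{L/\tau}p_k$. The $p_k$ decrease, and $p_0\le r'^2e^{-(u-r')^2}=o(L\rho(u))$. So it suffices to prove that $p_k\sim\tau\rho(u)$ for $k=1$ and for $k=L/\tau$.

The process $R(t)=Z(t)-\varphi(t)Z(0)$ is independent of $Z(0)$. Since $EX^2<\infty$, we may take $Z$ locally absolutely continuous. By stationarity and Fubini's theorem it is then almost surely differentiable at 0, and $\operatorname{Re}R'(0)$ is $N(0,\sigma^2/2)$. By Fernique's theorem, $\Gamma=\sup_{0<t\le1}|R(t)|/t$ and $\sup_{[0,1]}|Z|$ have all moments. The Borel–Cantelli lemma then gives $\sup_{[0,L]}|R|=o(u)$ almost surely.

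Given $Y(0)=y$, we have $Y(t)=y+(u-y)\{1-\varphi(t)\}+R(t)$. Let $v=\sqrt u$ if $\mu\neq0$ and $v=1$ if $\mu=0$. Write

$$y=(r'-s)e^{i\theta},\qquad s=\tau vz,\qquad\theta=x/\sqrt u,$$

with $0\le s\le r'$ and $|\theta|\le\pi$. Since $Y(0)$ has density $\pi^{-1}e^{-|y-u|^2}$,

$$p_k=\frac{\tau v\,e^{-(u-r')^2}}{\pi\sqrt u}\,E\iint|y|\,e^{-2(u-r')s-s^2-2u|y|(1-\cos\theta)}\,1_{E_k}\,dz\,dx, \tag{6}$$

where the expectation is over $R$. The factor before the indicator tends to $re^{-rx^2}$. For large $u$ its exponent is at most $-ur'(1-\cos\theta)/2\le-r'x^2/\pi^2$.

The outward displacement $A(t)=\operatorname{Re}[e^{-i\theta}\{Y(t)-y\}]$ is

$$A(t)=(u\cos\theta-|y|)\{1-\operatorname{Re}\varphi(t)\}-u\sin\theta\,\operatorname{Im}\varphi(t)+\operatorname{Re}\{e^{-i\theta}R(t)\}. \tag{7}$$

Put $\xi=-\mu x$ if $\mu\ne0$ and $\xi=\operatorname{Re}R'(0)$ if $\mu=0$. From $\varphi(\tau)=1+i\mu\tau+O(\tau^2)$ we get $A(\tau)/(\tau v)\to\xi$ and $|A(\tau)|\le C\tau v(1+|x|+\Gamma)$. Also

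$$|Y(\tau)|^2-r'^2=-(r'+|y|)\tau vz+2|y|A(\tau)+O\{\tau^2(u+\Gamma)^2\}.$$

Hence $E_1$ forces $z\le C(1+|x|+\Gamma^2)$, which gives an integrable bound in (6). Moreover, $E_1$ eventually fails when $z>\xi$.

Now fix $x$, the path of $R$, and $0<z<\xi$. Since $\varphi$ vanishes at infinity, $1-\operatorname{Re}\varphi(t)\ge\eta\min(t^2,1)$. For large $u$ and $t\le1$, we bound $A(t)$ from below as follows.

- If $\mu\ne0$, discard the first term of (7), which is nonnegative.
- If $\mu=0$, discard the first two terms, whose sum is nonnegative because $|\operatorname{Im}\varphi(t)|\le Ct^2$.

What remains, divided by $vt$, converges uniformly on $(0,1]$ to $-x\operatorname{Im}\varphi(t)/t$ or to $\operatorname{Re}R(t)/t$ respectively. This limit tends to $\xi$ as $t\to0$. So for some $\epsilon\in(0,1)$ and all large $u$, $A(t)>\tau vz$ on $[\tau,\epsilon]$. On $[\epsilon,L]$, (7) gives $A(t)\ge\eta\epsilon^2u-o(u)$. Since $|Y(t)|\ge r'-\tau vz+A(t)$, the event $E_{L/\tau}$ eventually holds.

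By dominated convergence, for both values of $k$ the expectation in (6) tends to $r\int e^{-rx^2}E\xi^+dx$. This equals $|\mu|/2$ if $\mu\ne0$ and $\sigma\sqrt r/2$ if $\mu=0$, as required. ∎

### Proof of Proposition 3.1

Put $T_{i,n}=(K_iM_in/\ell)^{1/K_i}$.

*Upper bound.* Fix $1<\theta'<\theta$. Apply Lemma A.1 to single points spaced $g$ apart in $[\theta'T_{1,n},\theta T_{1,n}]$. There are $n^{1/K_1+o(1)}$ of them. At each, $n|\varphi|^2\le\alpha\ell$, where $\alpha=\theta'^{-K_1}/K_1<1/K_1$, so that

$$P(|\sqrt n\varphi+Z|\le r/4)\ge(r/4)^2e^{-(\sqrt{\alpha\ell}+r/4)^2}=n^{-\alpha+o(1)}.$$

Thus $\Pi(r/4)\le\exp(-n^\eta)$ for large $n$, and

$$P\Big(\min_{[0,\theta T_{1,n}]}|S_n|>r/2\Big)=O(\ell^{-4}). \tag{8}$$

*Lower bound.* Fix $0<\theta<1$ and a small $\epsilon>0$, and put $u^2=\theta^{-K_2}\ell/K_2$. We use Bernstein's inequality in finitely many directions, in the following form. Suppose that independent centred complex variables $\xi_j$ are bounded by 4, and that their projections on every direction have variance at most a fixed $v$. Then for $x=O(\sqrt\ell)$ and large $n$,

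$$P\Big(\Big|n^{-1/2}\sum_{j\le n}\xi_j\Big|\ge x\Big)\le C_\epsilon e^{-(1-\epsilon)x^2/(2v)}. \tag{9}$$

Choose $\lambda_0$ so that, for $\lambda\ge\lambda_0$, the bounds of condition 3.1 hold and $|\varphi(2\lambda)|\le\epsilon$. Then (9) applies to $D_n(\lambda)$ with $2v=1+\epsilon$.

If $\Omega_n$ occurs and $|S_n|\le2r$ somewhere on $[0,\theta T_{2,n}]$, then $|S_n|\le2r+1$ at one of the polynomially many multiples of $\tau$ in that interval. Those below $\lambda_0$ contribute an exponentially small probability, by Hoeffding's inequality and the absence of zeros. At the others, $\sqrt n|\varphi|\ge u$, so we must have $|D_n|\ge(1-\epsilon)u$.

Compare each such point with the nearest point of the form $\lambda_0+ks$, $k\ge0$. The summands of the increment of $D_n$ have variance at most $\sup_{|t|\le s}E|e^{itX}-1|^2$, which tends to zero with $s$. For a small fixed $s$, (9) shows that all these increments are below $\epsilon u$ with probability $1-O(1/n)$. The probability that $|D_n|\ge(1-2\epsilon)u$ at one of the $O(n^{1/K_2})$ coarse points is at most

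$$Cn^{1/K_2}\exp\Big\{-\frac{(1-\epsilon)(1-2\epsilon)^2}{1+\epsilon}u^2\Big\}.$$

Taking $\epsilon$ small, we obtain

$$P\Big(\min_{[0,\theta T_{2,n}]}|S_n|\le2r\Big)=O(n^{-\eta}). \tag{10}$$

*Almost sure convergence.* The bounds (8) and (10) are summable along $n_k=\lceil\exp(k^{1/3})\rceil$. For $n_k\le n<n_{k+1}$, the difference $S_n(\lambda)-(n/n_k)^{1/2}S_{n_k}(\lambda)$ is a weighted sum of the variables $e^{i\lambda X_j}-\varphi(\lambda)$. Its squared weights add up to $n/n_k-1=O(\ell^{-2})$. By Hoeffding's inequality its modulus exceeds $r/4$ with probability at most $4e^{-\eta\ell^2}$.

This bound remains summable in $n$ after a union over polynomially many multiples of $\tau$. Using $\Omega_n$, almost surely the difference is eventually at most $r/3$ in modulus throughout $[0,n^C]$. Since $n/n_k\to1$ and $T_{i,n}/T_{i,n_k}\to1$, the two bounds follow on letting $\theta\to1$. For the last assertion, let $M_1$ and $M_2$ tend to $M$. ∎

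### Proof of Proposition 3.2

Translating the data does not change $|\hat\varphi|$, so take $x_0=0$. Fix $x$, and put $T=b_n(1-x/\ell)$ and $u(\lambda)=(nM)^{1/2}\lambda^{-K/2}$. The definition of $b_n$ gives $Ku(T)^2\sim\ell$ and $\{u(T)-r\}^2=\log N_n+x+o(1)$. Therefore

$$\int_{T_n/2}^T\rho(u(\lambda))\,d\lambda=\frac2K\int_{u(T)}^{u(T_n/2)}\Big(\frac{nM}{u^2}\Big)^{1/K}\rho(u)\frac{du}u\sim\frac{T\rho(u(T))}{Ku(T)^2}\to e^{-x}. \tag{11}$$

We use the classical blocking argument (Leadbetter, Lindgren & Rootzén, 1983). Starting at $T_n/2$, lay down alternately long intervals of length $g^2$ and short ones of length $g$. Let $J$ be one that meets $[T_n/2,T]$, and let $u_J$ be the value of $u$ at its left end. Then $u_J\asymp\sqrt\ell$, and condition 3.3 gives

$$\sqrt n\varphi(\lambda)=(a/|a|)\,u_J+o(\ell^{-1/2})$$

uniformly in $\lambda\in J$ and in $J$.

Sample $J$ at spacing $\tau$. By rotation invariance and Lemma A.2, the probability that $|\sqrt n\varphi+Z|\le r+O(1/\ell)$ at one of these points is

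$$\{1+o(1)\}\,|J|\rho(u_J)=\{1+o(1)\}\int_J\rho(u(\lambda))\,d\lambda .$$

This is uniform in $J$, because the lemma holds along every sequence. These probabilities also tend to zero uniformly.

The function $\rho(u(\lambda))$ changes by a factor $1+o(1)$ over distances $O(g^2)$. By (11), the probabilities add up to $o(1)$ over the short intervals. They add up to $e^{-x}+o(1)$ over the long intervals contained in $[T_n/2,T]$, and also over the long intervals meeting it.

Apply Lemma A.1 to these three families with $t=r$ and $t=r+n^{-1/2}$, using $\Omega_n$ to pass from grids to intervals. The probability that $|S_n|>r$ throughout the family tends to 1 for the short intervals, and to $\exp(-e^{-x})$ for both families of long ones. By Proposition 3.1, $P(\Lambda\le T_n/2)\to0$. Hence $P(\Lambda>T)\to\exp(-e^{-x})$. ∎

### Proof of Proposition 3.3

As in Atuncar et al (2003), write $\pi\hat H_m=\pi H_m(\Lambda)+B_2(\Lambda)+B_3(\Lambda)$, where

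$$B_2(T)=\frac2{\sqrt n}\operatorname{Re}\int_0^T\lambda^{2m}\bar\varphi D_n\,d\lambda,\qquad B_3(T)=\frac1n\int_0^T\lambda^{2m}(|D_n|^2-1)\,d\lambda .$$

Put $s_n=T_n^q/n$. For $\lambda\sim T_n$ we have $|\varphi(\lambda)|^2\sim\ell/(Kn)$, so Proposition 3.2 gives

$$\pi K\{H_m(b_n)-H_m(\Lambda)\}/s_n\xrightarrow{d}G. \tag{12}$$

On a window $|T/b_n-1|\le C/\ell$, the bound $E|D_n|^2\le1$ shows that the expected total variations of $B_2$ and $B_3$ are $O(s_n\ell^{-1/2})$ and $O(s_n/\ell)$. We may thus replace $\Lambda$ by $b_n$ in both terms, with error $o_P(s_n)$.

*Convergence of $B_3$.* We have $nb_n^{-q}B_3(b_n)=\int_0^1t^{2m}\{|D_n(b_nt)|^2-1\}dt$. Also $E|D_n|^2-1=-|\varphi|^2$ and, uniformly in $s$ and $t$,

$$\operatorname{Cov}(|D_n(s)|^2,|D_n(t)|^2)=|ED_n(s)\overline{D_n(t)}|^2+|ED_n(s)D_n(t)|^2+O(1/n).$$

By (4) and dominated convergence, the mean and variance of the integral tend to zero. So $B_3(b_n)=o_P(s_n)$.

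*Convergence of $B_2$ when $K<2q$.* Take $0<\epsilon<\min(1,K/2,2q-K)$. For all $t\ne0$ we have both $|\varphi(t)|\le C|t|^{-K/2}$ and $|\varphi(t)|\le C|t|^{-\epsilon}$. By (5),

$$EB_2(b_n)^2\le\frac Cnb_n^{2q-K-\epsilon}\int_0^1\!\!\int_0^1\frac{(st)^{q-1-K/2}}{|s-t|^{\epsilon}}\,ds\,dt=O(s_n^2\,\ell\, b_n^{-\epsilon})=o(s_n^2).$$

The double integral is finite by the choice of $\epsilon$. With (12), this proves (i).

*Convergence of $B_2$ when $K\ge2q$.* Now $s_n=o(n^{-1/2})$, and

$$\frac{B_2(b_n)}\pi=\frac2n\sum_{j=1}^n\{f_n(X_j)-Ef_n(X)\},\qquad f_n(x)=\frac1{2\pi}\int_{-b_n}^{b_n}\lambda^{2m}\varphi(\lambda)e^{-i\lambda x}d\lambda .$$

Since $\lambda^{2m}\varphi\in L^2$, $f_n\to(-1)^mf^{(2m)}$ in $L^2(dx)$. Since $\varphi\in L^1$, $f$ is bounded, and the convergence holds in $L^2(F)$ too. The central limit theorem gives (ii). ∎

### Proof of Corollary 3.4

Integration over $[b_n/2,b_n]$ shows that $H_1(b_n)\ge\eta\ell T_n^3/n$. Also $H_1(b_n)$ is bounded away from zero. By Proposition 3.3, $\hat H_1/H_1(b_n)\to1$ in probability. The limit laws in (i) and (ii) follow from $\hat h/h_n^*=\{\hat H_1/H_1(b_n)\}^{-1/3}$.

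For $K>3$,

$$H-H_1(b_n)\sim\frac{MT_n^{3-K}}{\pi(K-3)} .$$

This is $o(n^{-1/2})$ if $K>6$. If $K\le6$ it dominates both $T_n^3/n$ and $n^{-1/2}$. This completes (ii) and proves (iii). For $K<3$, $nH_1(b_n)\sim\ell T_n^3/\{\pi K(3-K)\}$, which gives (iv). ∎

### Proof of Proposition 5.1

Parseval's identity gives $\pi\,ISE(h)=\int_0^\infty\lambda^{-2}|\psi_h\hat\varphi-\varphi|^2d\lambda$, where $\psi_h(\lambda)=\psi(h\lambda)$. Hence $ISE(h)-ISE(0)=B(h)-V(h)-U(h)$, with

$$B(h)=\frac1\pi\int_0^\infty\frac{(1-\psi_h)^2}{\lambda^2}|\varphi|^2d\lambda,\qquad V(h)=\frac1{\pi n}\int_0^\infty\frac{1-\psi_h^2}{\lambda^2}|D_n|^2d\lambda,$$

$$U(h)=\frac2{\pi\sqrt n}\int_0^\infty\frac{\psi_h(1-\psi_h)}{\lambda^2}\operatorname{Re}(\bar\varphi D_n)\,d\lambda .$$

For $t>0$ we have $0\le1-\psi(t)\le C\min(t^2,1)$ and $|\psi'(t)|\le C\min(t,1)$. Also $k_1=\pi^{-1}\int_0^\infty t^{-2}\{1-\psi(t)^2\}dt$ (Chacón et al, 2014, Lemma 1). Substituting $t=h\lambda$ and using dominated convergence, $B(h)\sim\beta h^{K+1}$ and $EV(h)\sim k_1h/n$ as $h\to0$. Since $EU(h)=0$, (3) follows. As $B$ is continuous and positive, $B(h)\ge\eta h^{K+1}$ on $(0,1]$.

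*A bound uniform in $h$.* Fix $p>2+2/K$, with $p=4$ if $K=2$. We claim that, for $n^{-1/K}\le t\le1$,

$$\Big\|\sup_{h\le t}V(h)\Big\|_p\le\frac{Ct}n,\qquad\Big\|\sup_{h\le t}|U(h)|\Big\|_p\le\frac{Ct^{1+K/2}}{\sqrt n}. \tag{13}$$

Every moment of $|D_n(\lambda)|$ is bounded uniformly in $n$ and $\lambda$. The weights involving $\psi_h$ are at most $C\min(t^2,\lambda^{-2})$ in modulus. Minkowski's inequality therefore gives the first bound, and also the second when $K<2$.

For $K=2$, write $U(h)=\int_0^hU'$, where

$$\sqrt nU'(h)=\operatorname{Re}\int_0^\infty\omega_hD_n\,d\lambda,\qquad|\omega_h(\lambda)|\le C\min(h,1/\lambda)|\varphi(\lambda)| .$$

This is a normalized sum of independent centred terms bounded by $Ch\log(2/h)$. Its variance is at most $Ch^2$, by (5), Young's inequality and $\varphi\in L^{3/2}$. Expanding the fourth moment gives

$$\|\sqrt nU'(h)\|_4\le Ch\{1+n^{-1/4}\log(2/h)\}.$$

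Integration over $(0,t]$ completes the proof of (13).

Put $\nu=n^{-1-1/K}$, and let $Q_k$ be the supremum of $V+|U|$ over $h\le\min(2^kn^{-1/K},1)$. By (13), $\|Q_k\|_p\le C\nu2^{k(1+K/2)}$. For $0<\epsilon<1$,

$$R_n:=\sup_{0<h\le1}\{V+|U|-\epsilon B\}^+\le Q_0+\sum_{k\ge1}\big\{Q_k-\epsilon\eta\nu2^{(k-1)(K+1)}\big\}^+ .$$

Using $(x-b)^+\le x^p/b^{p-1}$ and the choice of $p$, we get

$$ER_n\le C_\epsilon\nu\sum_{k\ge0}2^{k(K+1-pK/2)}=O(\nu)=o(\bar h_n^{K+1}).$$

On $\{\hat h\le1\}$,

$$|ISE(\hat h)-ISE(0)-B(\hat h)|\le\epsilon B(\hat h)+R_n. \tag{14}$$

By Corollary 3.4(iv), $B(\hat h)/(\beta\bar h_n^{K+1})\to1$ in probability. Since $\epsilon$ is arbitrary, the first assertion follows.

*Expectations.* Choose $x_1>0$ with $P(|X|>x_1)<1/10$. Outside an event of exponentially small probability, at least four fifths of the observations lie in $[-x_1,x_1]$. Then $\operatorname{Re}\hat\varphi\ge\frac45\cos1-\frac15>\frac15$ on $[0,1/x_1]$. The integrand of $\hat H_1$ is nonnegative on $[0,\Lambda]$, so for large $n$ this implies $\hat H_1\ge\eta$ and $\hat h\le1$.

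Moreover, $ISE(0)\le n^{-1}\sum|X_j|+E|X|$ is bounded in $L^2$. By the Cauchy–Schwarz inequality, $E[ISE(0);\hat h>1]$ is exponentially small. With (14) and $ISE(\hat h)\ge0$, this gives

$$E\,ISE(\hat h)-E\,ISE(0)\ge(1-\epsilon)E[B(\hat h);\hat h\le1]-O(\nu).$$

Fatou's lemma, followed by $\epsilon\to0$, proves the second assertion. ∎
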